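\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{jack}[theorem]{Jack polynomials}
\newtheorem{dixon}[theorem]{Dixon--Anderson kernels}
\newtheorem{dunkl}[theorem]{Dunkl kernels and Bessel functions}
\numberwithin{equation}{section}

\title[Monotonicity in the Jack parameter]{Normalized Jack polynomials on the positive orthant are monotone in the Jack parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how the normalized Jack polynomials $P_\lambda^\kappa(x)/P_\lambda^\kappa(1,\ldots,1)$ vary with the multiplicity $\kappa=\beta/2$. For one-column partitions they are constant in $\kappa$, a fact which underlies Aomoto's Selberg integral. We prove that they are nonincreasing in $\kappa$ for every partition $\lambda$ and every $x\in[0,\infty)^N$. For positive $x$ the decrease is strict unless $\lambda_1-\lambda_N\le1$ or all $x_i$ agree. In particular, normalized zonal polynomials dominate normalized Schur polynomials on $[0,\infty)^N$. For Jacobi ensembles with integer dimension parameters, we extend Kadell's integral to an inequality for Jack polynomials whose parameter differs from that of the ensemble. For arbitrary root systems we show that the measures which represent the Dunkl--Bessel functions decrease in convex order when a nonnegative multiplicity function is multiplied by a constant $c\ge1$.
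\end{abstract}

\maketitle

\section{Introduction}

Let $\kappa>0$ and $p,q>N-1$. The Jacobi ensemble with these parameters is the random vector $X\in[0,1]^N$ whose density is proportional to
\begin{equation}\label{jacobi}
\prod_{i=1}^N x_i^{\kappa(p-N+1)-1}(1-x_i)^{\kappa(q-N+1)-1}\prod_{i<j}|x_i-x_j|^{2\kappa}.
\end{equation}
By Aomoto's formula \cite{A}, the means of the elementary symmetric polynomials $e_n(X)$ do not involve $\kappa$. Voit \cite{V} extended this to the associated diffusions by means of martingales. He traced it to the fact that, for fixed $p,q$, the Heckman--Opdam polynomials of one-column partitions do not depend on $\kappa$. Gorin and Marcus \cite{GM} found the same independence for sums, products and corners of random matrices.

One-column partitions are very special, and we ask what takes the place of this independence for the other partitions. We answer this for the root system of type $A$. Let $P_\lambda^\kappa$ be the Jack polynomial with Jack parameter $1/\kappa$, and put $R_\lambda^\kappa(x)=P_\lambda^\kappa(x)/P_\lambda^\kappa(1,\ldots,1)$. Our main result, Theorem \ref{main}, states that
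\begin{equation}\label{intro-main}
R_\lambda^{\kappa}(x)\ \ge\ R_\lambda^{\kappa'}(x)\qquad\text{for}\quad 0\le\kappa<\kappa'\le\infty,\quad x\in[0,\infty)^N,
\end{equation}
for all $N$ and all partitions $\lambda$ with at most $N$ parts. If the $x_i$ are positive and not all equal, then equality holds exactly for $\lambda_1-\lambda_N\le1$. Up to powers of $e_N$, the polynomials in Aomoto's formula are therefore precisely the equality cases of a general inequality.

The values $\kappa=0,\frac12,1,2,\infty$ give, in this order, the monomial symmetric polynomials, the real zonal polynomials, the Schur polynomials, the quaternionic zonal polynomials, and products of elementary symmetric polynomials. Thus \eqref{intro-main} orders these five classical families. It also compares the joint moments of the leading principal minors of real, complex and quaternionic matrices which are uniformly distributed with a given nonnegative spectrum.

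Inequalities between normalized symmetric polynomials have mostly been studied for fixed $\kappa$ and varying $\lambda$. Monotonicity in the dominance order is Muirhead's inequality for $\kappa=0$. For $\kappa=1$ it was conjectured in \cite{CGS} and proved by Sra \cite{Sr}. It was extended to spherical functions by McSwiggen and Novak \cite{MN}, and recently to all Jack parameters by McSwiggen and Sahi \cite{MS1}. Together with the positivity of the monomial and Pieri coefficients, these results yield \eqref{intro-main} in the two boundary cases $\kappa=0$ and $\kappa'=\infty$. For one-row partitions, and hence for $N=2$, \eqref{intro-main} is the monotonicity of Dirichlet averages due to Carlson and Tobey \cite{CT}; see also \cite{LP}. For general $\lambda$ we know of no earlier comparison of two parameters in $(0,\infty)$, not even of $\frac12$ and $1$.

Our proof starts from the integral formula of Okounkov and Olshanski \cite{OO}. It expresses $R_\lambda^\kappa$ as the mean of a Jack polynomial in $N-1$ variables at the zeros of a random polynomial, and this polynomial depends linearly on a Dirichlet vector. Dirichlet vectors decrease in convex order with $\kappa$, but the function to be averaged is in general not convex. We show that it is convex in each stick-breaking coordinate of the Dirichlet vector, provided that the sticks are broken in the increasing order of the $x_i$. This is reduced to an inequality in three variables. That inequality is equivalent to a case of an $e$-positivity theorem of Gebhard and Sagan \cite{GS}, and we give a direct proof of it.

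For general root systems we treat the rational case. Let $k\ge0$ be a multiplicity function and $J_k$ the associated Bessel function. In Theorem \ref{main-bessel} we prove that
\begin{equation}\label{intro-bessel}
J_{k}(x,y)\ \ge\ J_{ck}(x,y)\qquad\text{for}\quad c\ge1,\quad x,y\in\mathbb R^N,
\end{equation}
and, more strongly, that the probability measures which represent these two functions are ordered in convex order. We do not treat arbitrary pairs $k\le k'$, nor the analogue of \eqref{intro-main} for Heckman--Opdam polynomials outside type $A$.

Section 2 collects the facts on Jack polynomials which we need. Section 3 contains the convexity statement, and Section 4 the proof of \eqref{intro-main}. In Section 5 we obtain sub- and supermartingales and return to the ensembles \eqref{jacobi}. Section 6, which is independent of Sections 3--5, deals with \eqref{intro-bessel}.

Our $\kappa$ is the parameter $\kappa=k_3$ of \cite{V}. It equals $\beta/2$ in random matrix notation, $\theta$ in \cite{OO}, and $1/\alpha$ in \cite{M}. The number of variables of a symmetric polynomial is always that of its argument, and $R_\lambda^\kappa$ is normalized in this number of variables.

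\section{Jack polynomials and Dixon--Anderson kernels}

\begin{jack}
Let $\lambda=(\lambda_1\ge\ldots\ge\lambda_N\ge0)$ be a partition, $\lambda'$ its conjugate, and $m_\lambda$ the monomial symmetric polynomial. We write $1^N$ for $(1,\ldots,1)\in\mathbb R^N$. The following properties can be found in Section VI.10 of \cite{M}; for the positivity see also \cite{KS}.
\begin{itemize}
\item[(J1)] $P_\lambda^\kappa=m_\lambda+\sum_{\mu<\lambda}c_{\lambda\mu}(\kappa)m_\mu$, where $<$ is the dominance order. The $c_{\lambda\mu}$ are rational functions of $\kappa$ which do not depend on $N$ and are nonnegative for $\kappa>0$.
\item[(J2)] The limits for $\kappa\to0$ and $\kappa\to\infty$ are $P_\lambda^0=m_\lambda$ and $P_\lambda^\infty=\prod_je_{\lambda_j'}$.
\item[(J3)] $P^\kappa_{\lambda+1^N}=e_NP^\kappa_\lambda$ in $N$ variables, and $P^\kappa_{(1^n)}=e_n$.
\item[(J4)] $P_\lambda^\kappa(1^N)=c_\lambda(\kappa)\prod_{i}\bigl(\kappa(N-i+1)\bigr)_{\lambda_i}$, where $c_\lambda(\kappa)>0$ does not depend on $N$, and $(a)_n=a(a+1)\cdots(a+n-1)$.
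\end{itemize}
We denote by $\mathcal C_n$ the cone of all symmetric polynomials in $n$ variables with nonnegative coefficients. By (J1) it contains the Jack polynomials.
\end{jack}

\begin{dixon}
Let $N\ge2$ and $x\in\mathbb R^N$, and let $w=(w_1,\ldots,w_N)$ be a probability vector. Define $y=y(w,x)\in\mathbb R^{N-1}$ by $y_1\le\ldots\le y_{N-1}$ and
\begin{equation}\label{def-y}
\prod_{l=1}^{N-1}(z-y_l)=\sum_{i=1}^Nw_i\prod_{j\ne i}(z-x_j).
\end{equation}
The $y_l$ are real and interlace the $x_i$. If $x_1<\ldots<x_N$ and all $w_i>0$, then $x_l<y_l<x_{l+1}$. For a symmetric polynomial $f$, the function $f(y(w,x))$ is a polynomial in $w$ and $x$.

For $a\in(0,\infty)^N$ and $\kappa>0$, let $w$ be Dirichlet distributed with parameters $\kappa a_1,\ldots,\kappa a_N$. We define Markov operators by
$$Q_a^\kappa f(x):=\mathbb E\bigl(f(y(w,x))\bigr),\qquad Q^\kappa:=Q^\kappa_{1^N}.$$
Let $x_1<\ldots<x_N$. By a result of Dixon and Anderson (see \cite{An} or Section 4.2 of \cite{F}), the measure $Q^\kappa(x,dy)$ has the density
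$$\frac{\Gamma(N\kappa)}{\Gamma(\kappa)^N}\prod_{i<j}(x_j-x_i)^{1-2\kappa}\prod_{l<m}(y_m-y_l)\prod_{i,l}|x_i-y_l|^{\kappa-1}$$
on the set of interlacing vectors. Okounkov and Olshanski \cite{OO} proved that this kernel maps $P_\mu^\kappa$ in $N-1$ variables to a constant multiple of $P_\mu^\kappa$ in $N$ variables. Both sides are polynomials in $x$, so the constant can be read off at $x=1^N$. Hence
\begin{equation}\label{OO}
Q^\kappa R_\mu^\kappa(x)=R_\mu^\kappa(x)\qquad(x\in\mathbb R^N)
\end{equation}
for all partitions $\mu$ with at most $N-1$ parts.
\end{dixon}

\begin{example}\label{not-convex}
By \eqref{def-y}, $e_n(y)$ is linear in $w$, so $Q_a^\kappa e_n$ does not depend on $\kappa$. Now let $N=3$ and $M_r=\sum_iw_ix_i^r$. Then
$$y_1^3+y_2^3=x_1^3+x_2^3+x_3^3-3M_3+3M_1M_2-M_1^3.$$
The second derivative with respect to $w$ in the direction $(1,-1,0)$ equals $6(x_1-x_2)^2(x_1+x_2-M_1)$. It is negative if $x_1\neq x_2$, $w_3>0$ and $x_3$ is large. Thus $w\mapsto f(y(w,x))$ need not be convex for $f\in\mathcal C_{N-1}$ and positive $x$.
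\end{example}

\section{Some convexity properties of symmetric polynomials}

In this section we regard a symmetric polynomial $f=\Phi(e_1,\ldots,e_n)$ in $y_1,\ldots,y_n$ as a function of the monic polynomial $\prod_i(z-y_i)$. We look for lines of monic polynomials along which every $f\in\mathcal C_n$ is convex.

Subscripts of $f$ and $\Phi$ denote partial derivatives. At a point $y$ with distinct coordinates we define the symmetric bilinear form $H_f(\xi,\eta)=\sum_{i,j}H_{ij}\xi_i\eta_j$ by
\begin{equation}\label{def-H}
H_{ii}=f_{ii},\qquad H_{ij}=f_{ij}+\frac{f_i-f_j}{y_i-y_j}\quad(i\ne j).
\end{equation}

\begin{lemma}\label{hessian}
Let $y(s)$ be a smooth curve of points with distinct coordinates such that $\prod_i(z-y_i(s))$ is affine in $s$. Then $\frac{d^2}{ds^2}f(y(s))=H_f(\dot y,\dot y)$. Moreover,
\begin{equation}\label{H-Phi}
H_f(\xi,\eta)=\sum_{r,r'=1}^n\Phi_{rr'}\cdot\partial_\xi e_r\cdot\partial_\eta e_{r'}\qquad(\xi,\eta\in\mathbb R^n).
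\end{equation}
\end{lemma}

\begin{proof}
We differentiate the product twice in $s$ and divide by the product. This gives
$$\sum_{i\ne j}\frac{\dot y_i\dot y_j}{(z-y_i)(z-y_j)}=\sum_i\frac{\ddot y_i}{z-y_i}.$$
A comparison of residues shows that $\ddot y_i=2\sum_{j\ne i}\dot y_i\dot y_j/(y_i-y_j)$, and the chain rule yields the first claim. The map $(e_1,\ldots,e_n)$ is a local diffeomorphism at $y$, so every $\xi$ is the velocity of such a curve. This proves \eqref{H-Phi} for $\xi=\eta$, and polarization gives the general case.
\end{proof}

Let $\epsilon_1,\ldots,\epsilon_n$ be the unit vectors. For $c\ne l$ we put
$$\xi^{c,l}:=\frac{y_l\epsilon_l-y_c\epsilon_c}{y_l-y_c}.$$
This is the velocity of the motion in which $y_c+y_l$ grows at unit speed, while $y_cy_l$ and all other coordinates stay fixed. The following lemma is the key step.

\begin{lemma}\label{three}
For $f\in\mathcal C_3$, the function $B:=H_f(\xi^{1,2},\xi^{1,3})$ is a polynomial in $y_1,y_2,y_3$ with nonnegative coefficients.
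\end{lemma}

\begin{proof}
By linearity we may assume that $f=\sum y_1^ly_2^my_3^n$. Here and below, $\sum$ runs over the six arrangements $(l,m,n)$ of three given nonnegative integers, counted with multiplicity. The derivatives of $(e_1,e_2,e_3)$ in the directions $\xi^{1,2}$ and $\xi^{1,3}$ are $(1,y_3,0)$ and $(1,y_2,0)$. Hence, by \eqref{H-Phi},
$$B=\Phi_{11}+(y_2+y_3)\Phi_{12}+y_2y_3\Phi_{22}.$$
This is a homogeneous polynomial which is symmetric in $y_2,y_3$. It therefore suffices to put $y=(1,u,v)$ and to show that the coefficient of $u^iv^j$ is nonnegative for $0\le i\le j$.

We have $(1-u)(1-v)B=uvH_{23}-uH_{12}-vH_{13}+H_{11}$. By \eqref{def-H} this equals
$$\sum u^mv^n\Bigl((l-m)(l-n)-l+\frac{mv-nu}{u-v}+\frac{m-lu}{1-u}+\frac{n-lv}{1-v}\Bigr).$$
We insert the identity
$$\frac{mv-nu}{u-v}+\frac m{1-u}+\frac n{1-v}=\frac{(1-u)(1-v)}{u-v}\Bigl(\frac{mu}{(1-u)^2}-\frac{nv}{(1-v)^2}\Bigr)$$
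and use that the sum is invariant under the exchange of $m$ and $n$. With
$$\phi(u,v):=\sum\frac{m\,u^{m+1}v^n}{(1-u)^2}=\sum\ \sum_{r\ge0}m(r-m)_+\,u^rv^n$$
for $|u|<1$, we arrive at
\begin{align}\label{B-formula}
B={}&\sum\frac{u^mv^n}{(1-u)(1-v)}\Bigl((l-m)(l-n)+l-\frac l{1-u}-\frac l{1-v}\Bigr)\\
&+\frac{\phi(u,v)-\phi(v,u)}{u-v}.\notag
\end{align}

Now fix $i\le j$, and put $J:=i+j+1$ and $g(r):=r(r-J)$. We call an integer $r\geq0$ \emph{low} if $r\le i$, \emph{middle} if $i<r\le j$, and \emph{high} if $r>j$. In these three cases we put $\chi(r):=1,0,-1$ respectively.

In the first line of \eqref{B-formula}, the arrangement $(l,m,n)$ contributes to $u^iv^j$ only if $m\le i$ and $n\le j$. Its contribution then is
$$(l-m)(l-n)+l-l(i-m+1)-l(j-n+1)=g(l)+mn.$$
The coefficient of $u^iv^j$ in $(u^rv^n-u^nv^r)/(u-v)$ is $\chi(n)$ if $r+n=J$, and $0$ otherwise. Hence the coefficient of $u^iv^j$ in $B$ is
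\begin{equation}\label{coefficient}
\sum\Bigl(\mathbf 1_{\{m\le i,\ n\le j\}}\bigl(g(l)+mn\bigr)+m\,(J-m-n)_+\,\chi(n)\Bigr).
\end{equation}

We combine the terms of $(l,m,n)$ and $(l,n,m)$, where we may assume $m\ge n$. Note that $g(n)-g(m)=(m-n)(J-m-n)$. Moreover, $m+n<J$ if $n$ is low and $m$ is not high, while $m+n>J$ if $m$ is high and $n$ is not low. The two terms therefore add up to
$$\begin{cases}
2g(l)-g(m)-g(n)&\text{if $n$ and $m$ are low},\\
g(l)-g(m)&\text{if $n$ is low and $m$ is middle},\\
(g(n)-g(m))_+&\text{if $n$ is low and $m$ is high},\\
0&\text{if $n$ is not low}.
\end{cases}$$
It remains to add over the three choices of $l$. Let $r_1\le r_2\le r_3$ be the three given integers, and write $g_t=g(r_t)$. If $r_1$ is not low, then \eqref{coefficient} vanishes. If $r_1$ is low, then \eqref{coefficient} is given by the following table.
$$\begin{array}{ll|l}
r_2&r_3&\text{coefficient of }u^iv^j\\ \hline
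\text{low}&\text{low}&0\\
\text{low}&\text{middle}&(2g_3-g_1-g_2)+(g_1-g_3)+(g_2-g_3)=0\\
\text{middle}&\text{middle}&(g_3-g_2)+(g_2-g_3)=0\\
\text{low}&\text{high}&(g_3-g_1)_++(g_3-g_2)_+\\
\text{middle}&\text{high}&(g_3-g_2)+(g_1-g_3)_+\\
\text{high}&\text{high}&(g_1-g_2)_++(g_1-g_3)_+
\end{array}$$
In the fifth row, $g_3-g_2=(r_3-r_2)(r_2+r_3-J)>0$. So all entries are nonnegative.
\end{proof}

\begin{remark}
The polynomial $B$ is the mixed derivative in $s,s'$ at $s=s'=0$ of $f$ along the family
$$\prod_{i=1}^3\bigl(1+t\,y_i(s,s')\bigr)=(1+ty_1)(1+ty_2)(1+ty_3)+st(1+ty_3)+s't(1+ty_2).$$
The right-hand side is the weighted independence polynomial of a graph with five vertices. Stanley's correspondence \cite{St} between independence polynomials and chromatic symmetric functions turns Lemma \ref{three} into the $e$-positivity of chains of three complete graphs glued at single vertices. The $e$-positivity of such chains was proved by Gebhard and Sagan \cite{GS}.
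\end{remark}

\begin{proposition}\label{convexity}
Let $f\in\mathcal C_n$ and $0<y_1<\ldots<y_n$. Assume that $\xi\in\mathbb R^n$ satisfies, for some index $c$,
\begin{equation}\label{cone}
\xi_l\le0\ \text{ for }l<c,\qquad\xi_l\ge0\ \text{ for }l>c,\qquad\sum_{l=1}^n\frac{\xi_l}{y_l}\ge0.
\end{equation}
Then $H_f(\xi,\xi)\ge0$.
\end{proposition}

\begin{proof}
We have
$$\xi=\sum_{l\ne c}\frac{\xi_l(y_l-y_c)}{y_l}\,\xi^{c,l}+y_c\Bigl(\sum_{l=1}^n\frac{\xi_l}{y_l}\Bigr)\epsilon_c,$$
and all coefficients here are nonnegative by \eqref{cone}. It thus suffices to show that $H_f$ is nonnegative on each pair of the vectors $\epsilon_c$ and $\xi^{c,l}$ ($l\ne c$). There are four cases.

(i) $H_f(\epsilon_c,\epsilon_c)=f_{cc}\ge0$.

(ii) Let $c,l,m$ be distinct. If we fix all other coordinates, then $f$ becomes an element of $\mathcal C_3$ in the variables $y_c,y_l,y_m$. By \eqref{def-H}, this does not change the entries of $H_f$ with indices in $\{c,l,m\}$. Hence $H_f(\xi^{c,l},\xi^{c,m})\ge0$ by Lemma \ref{three}.

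(iii) Extend $f$ to $\tilde f\in\mathcal C_{n+1}$ by using the same expansion in the $m_\mu$ with an additional variable $y_0$. At $y_0=0$ we have $\tilde f=f$ and $\xi^{c,0}=\epsilon_c$. Lemma \ref{three}, applied as in (ii), gives $H_f(\epsilon_c,\xi^{c,l})=H_{\tilde f}(\xi^{c,0},\xi^{c,l})\ge0$.

(iv) By Lemma \ref{hessian}, $H_f(\xi^{c,l},\xi^{c,l})$ is the second derivative of $f$ with respect to $\sigma=y_c+y_l$, with $\rho=\sqrt{y_cy_l}$ and the other coordinates fixed. As a function of $\sigma$, the polynomial $f$ is a nonnegative combination of the functions
$$y_c^r+y_l^r=2\rho^r\,T_r\bigl(\sigma/(2\rho)\bigr)\qquad(r\ge0),$$
where the $T_r$ are the Chebyshev polynomials. These have positive leading coefficients and all their zeros in $[-1,1]$, so they are convex on $[1,\infty)$. Since $\sigma>2\rho$, we obtain $H_f(\xi^{c,l},\xi^{c,l})\ge0$.
\end{proof}

\section{Monotonicity in the Jack parameter}

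We shall combine Proposition \ref{convexity} with the following well-known property of beta distributions.

\begin{lemma}\label{beta}
Let $A,A'>0$, and let $b_\kappa$ be beta distributed with parameters $(\kappa A,\kappa A')$. For each continuous convex function $\varphi$ on $[0,1]$, the mean $\mathbb E(\varphi(b_\kappa))$ is nonincreasing in $\kappa>0$.
\end{lemma}

\begin{proof}
Let $\kappa<\kappa'$, and let $h,h'$ be the two densities. The quotient $h'/h$ is a multiple of $(t^A(1-t)^{A'})^{\kappa'-\kappa}$. Hence $h'>h$ on some interval $(t_1,t_2)$, and $h'\le h$ outside it. Let $\ell$ be the affine function which agrees with $\varphi$ at $t_1$ and $t_2$. Then $(\varphi-\ell)(h-h')\ge0$ on $(0,1)$. Both distributions have the mean $A/(A+A')$, so $\int\ell\,(h-h')=0$. Therefore $\int\varphi\,(h-h')\ge0$.
\end{proof}

\begin{theorem}\label{kernel}
Let $N\ge2$, $a\in(0,\infty)^N$, $x\in[0,\infty)^N$ and $f\in\mathcal C_{N-1}$. Then $Q_a^\kappa f(x)$ is nonincreasing in $\kappa\in(0,\infty)$.
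\end{theorem}

\begin{proof}
By continuity in $x$, and after a simultaneous permutation of $x$ and $a$, we may assume that $0<x_1<\ldots<x_N$. We write the Dirichlet vector in the stick-breaking form
$$w_j=\pi_jb_j,\qquad\pi_j=\prod_{i<j}(1-b_i),\qquad b_N=1.$$
Here $b_1,\ldots,b_{N-1}$ are independent, and $b_j$ is beta distributed with parameters $\kappa a_j$ and $\kappa(a_{j+1}+\ldots+a_N)$. We claim that the polynomial $b\mapsto f(y(w,x))$ is convex in each single variable $b_j$ on $(0,1)^{N-1}$. The theorem then follows from Lemma \ref{beta}, because we can change the parameter of the $b_j$ one variable at a time.

Fix $j\le N-1$. The $y_l$ are the zeros of
\begin{equation}\label{def-G}
G(z):=\sum_{i=1}^N\frac{w_i}{z-x_i}=\sum_{i<j}\frac{w_i}{z-x_i}+\pi_j\Bigl(\frac{b_j}{z-x_j}+(1-b_j)G_j(z)\Bigr).
\end{equation}
Here $G_j(z)=\sum_{i>j}\tilde w_i/(z-x_i)$ with a probability vector $\tilde w$, and none of $w_1,\ldots,w_{j-1}$, $\pi_j$, $\tilde w$ depends on $b_j$. In particular, the polynomial \eqref{def-y} is affine in $b_j$. By Lemma \ref{hessian} and Proposition \ref{convexity}, it suffices to check \eqref{cone} for $\xi=\partial y/\partial b_j$ and $c=j$.

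Put
$$D(z):=\frac{\partial G(z)}{\partial b_j}=\pi_j\Bigl(\frac1{z-x_j}-G_j(z)\Bigr).$$
We have $\xi_l=-D(y_l)/G'(y_l)$ and $G'(y_l)<0$, so $\xi_l$ has the sign of $D(y_l)$.

For $z<x_j$ and $i>j$ we have $1/(z-x_j)<1/(z-x_i)$. Hence
\begin{equation}\label{D-negative}
D(z)<0\qquad\text{for } z<x_j.
\end{equation}
If $l<j$, then $y_l<x_{l+1}\le x_j$, and thus $\xi_l<0$.

If $l\ge j$, then $y_l>x_j$. The terms of \eqref{def-G} with $i\le j$ are then positive at $z=y_l$. As $G(y_l)=0$, this forces $G_j(y_l)<0$, and thus $\xi_l>0$.

Finally, \eqref{def-y} gives $y_1\cdots y_{N-1}=-x_1\cdots x_N\,G(0)$. By \eqref{D-negative}, this product has a positive derivative with respect to $b_j$. This means that $\sum_l\xi_l/y_l>0$, and \eqref{cone} is proved.
\end{proof}

The order of the sticks is essential. If one starts with the largest coordinate of $x$, then the last stick moves $w$ in the direction considered in Example \ref{not-convex}.

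We can now prove the main result.

\begin{theorem}\label{main}
Let $\lambda$ be a partition with at most $N$ parts.
\begin{enumerate}
\item For each $x\in[0,\infty)^N$, the function $\kappa\mapsto R_\lambda^\kappa(x)$ is nonincreasing on $[0,\infty]$.
\item Let $x\in(0,\infty)^N$. This function is constant if $\lambda_1-\lambda_N\le1$ or $x_1=\ldots=x_N$. In all other cases it is strictly decreasing.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By (J2) it suffices to compare parameters $0<\kappa<\kappa'<\infty$. We use induction on $N$, the case $N=1$ being trivial. Let $N\ge2$ and $\mu=(\lambda_1-\lambda_N,\ldots,\lambda_{N-1}-\lambda_N)$. By (J3) and \eqref{OO},
$$R_\lambda^\kappa(x)=e_N(x)^{\lambda_N}\,Q^\kappa R_\mu^\kappa(x),$$
and the same holds for $\kappa'$. The measure $Q^{\kappa'}(x,dy)$ is supported in $[0,\infty)^{N-1}$. Therefore
$$Q^{\kappa'}R_\mu^{\kappa'}(x)\ \le\ Q^{\kappa'}R_\mu^{\kappa}(x)\ \le\ Q^{\kappa}R_\mu^{\kappa}(x).$$
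The first inequality is the induction hypothesis. The second one is Theorem \ref{kernel} for the fixed polynomial $f=R_\mu^\kappa\in\mathcal C_{N-1}$.

(2) The constant cases follow from (J3) and from homogeneity. Now let $\lambda_1-\lambda_N\ge2$, and assume that the $x_i$ are not all equal. A nonincreasing rational function is either constant or strictly decreasing. So it suffices to show that $R_\lambda^\infty(x)<R_\lambda^0(x)$.

By (J1) and (J2), $R_\lambda^\infty$ is a convex combination of the $R_\mu^0$ with $\mu\le\lambda$. Muirhead's inequality (Theorem 45 of \cite{HLP}) gives $R_\mu^0(x)<R_\lambda^0(x)$ for $\mu<\lambda$. It remains to see that some $\mu\ne\lambda$ occurs.

The monomials of $\prod_je_{\lambda_j'}$ come from choices of sets $S_j\subset\{1,\ldots,N\}$ with $|S_j|=\lambda_j'$. The sum of the squares of the exponents of such a monomial is $\sum_{j,j'}|S_j\cap S_{j'}|$. It equals $\sum_i\lambda_i^2=\sum_{j,j'}\min(\lambda_j',\lambda_{j'}')$ only if the $S_j$ are nested. As $\lambda_1-\lambda_N\ge2$, two of the $\lambda_j'$ lie in $\{1,\ldots,N-1\}$. The two corresponding sets can be chosen such that neither contains the other.
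\end{proof}

McSwiggen and Sahi \cite{MS1} proved that $R_\lambda^\kappa\ge R_\mu^\kappa$ on $[0,\infty)^N$ for each $\kappa$, whenever $|\lambda|=|\mu|$ and $\lambda\ge\mu$. Together with Theorem \ref{main}, this gives a Muirhead inequality in both indices.

\begin{corollary}
Let $\lambda\ge\mu$ be partitions of the same size with at most $N$ parts, and let $0\le\kappa\le\kappa'\le\infty$. Then $R_\lambda^\kappa\ge R_\mu^{\kappa'}$ on $[0,\infty)^N$.
\end{corollary}

We next turn to the geometric cases. Let $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ have real dimension $d=1,2,4$, and let $U$ be Haar distributed on the unitary group of $\mathbb F^N$. We put $A_{\mathbb F}=U\operatorname{diag}(x)U^*$ and denote by $\Delta_n$ the leading principal minor of order $n$. For integers $r_1,\ldots,r_N\ge0$ and $\lambda_i=r_i+\ldots+r_N$, the moment
$$M_{\mathbb F}:=\mathbb E\Bigl(\prod_{n=1}^N\Delta_n(A_{\mathbb F})^{r_n}\Bigr)$$
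is a spherical polynomial and equals $R_\lambda^{d/2}(x)$; see Chapter XI of \cite{FK} and Chapter VII of \cite{M}. Theorem \ref{main} thus yields:

\begin{corollary}
For $x\in[0,\infty)^N$ and all integers $r_1,\ldots,r_N\ge0$,
$$M_{\mathbb R}\ \ge\ M_{\mathbb C}\ \ge\ M_{\mathbb H}\ \ge\ \prod_{n=1}^N\Bigl(e_n(x)\Big/\binom Nn\Bigr)^{r_n}.$$
If the $x_i$ are positive and not all equal, and if $r_1+\ldots+r_{N-1}\ge2$, then all three inequalities are strict.
\end{corollary}

\begin{remark}
Theorem \ref{main} does not extend to all real $x$, since $x\mapsto-x$ reverses the inequality when $|\lambda|$ is odd. It does not extend to all real $\lambda_1\ge\ldots\ge\lambda_N$ either. For $N=2$ and $\lambda=(r,0)$, the corresponding Heckman--Opdam function is $\mathbb E\bigl((w_1x_2+w_2x_1)^r\bigr)$. For $0<r<1$ the integrand is concave, and Lemma \ref{beta} gives the opposite monotonicity.
\end{remark}

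\section{Martingales and Selberg integrals}

Fix $\kappa>0$ and $x\in[0,\infty)^M$. Let $(X_t)_{t=0,\ldots,M-1}$ be the Markov chain with $X_0=x$ and transition kernels $Q^\kappa$, so that $X_t$ has $M-t$ coordinates. This is the $\beta$-corners process with $\beta=2\kappa$; see \cite{GM}. The normalized elementary symmetric polynomials of $X_t$ are martingales for every $\kappa$, in analogy with the martingales in \cite{V}. For the other Jack polynomials we have the following.

\begin{proposition}\label{supermartingale}
Let $\theta>0$ and $1\le N<M$, and let $\lambda$ have at most $N$ parts. Then $\bigl(R_\lambda^\theta(X_t)\bigr)_{t=0,\ldots,M-N}$ is a supermartingale if $\kappa\ge\theta$, and a submartingale if $\kappa\le\theta$.
\end{proposition}

\begin{proof}
For $\kappa\ge\theta$, Theorem \ref{kernel} and \eqref{OO} give $Q^\kappa R_\lambda^\theta\le Q^\theta R_\lambda^\theta=R_\lambda^\theta$ at all points with nonnegative coordinates. For $\kappa\le\theta$ the inequality is reversed.
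\end{proof}

We now start the chain in a point with coordinates $0$ and $1$. For a partition $\lambda$ with at most $N$ parts put
$$K_\lambda(\theta):=\prod_{i=1}^N\frac{\bigl(\theta(p-i+1)\bigr)_{\lambda_i}}{\bigl(\theta(p+q-i+1)\bigr)_{\lambda_i}}.$$
Kadell's integral \cite{Ka} states that the Jacobi ensemble $X$ from \eqref{jacobi} satisfies $\mathbb E(R_\lambda^\kappa(X))=K_\lambda(\kappa)$. Here the parameter of the polynomial has to be that of the ensemble. If the two differ, then the same product is a one-sided bound.

\begin{corollary}\label{kadell}
Let $p,q\ge N$ be integers, let $\kappa,\theta>0$, and let $X$ have the density \eqref{jacobi}. Then, for all partitions $\lambda$ with at most $N$ parts,
$$\mathbb E\bigl(R_\lambda^\theta(X)\bigr)\le K_\lambda(\theta)\quad\text{if }\kappa\ge\theta,\qquad\qquad\mathbb E\bigl(R_\lambda^\theta(X)\bigr)\ge K_\lambda(\theta)\quad\text{if }\kappa\le\theta.$$
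\end{corollary}

\begin{proof}
Let $M=p+q$, and let $x$ consist of $p$ ones and $q$ zeros. By (J1) and (J4),
$$R_\lambda^\theta(x)=P_\lambda^\theta(1^p)/P_\lambda^\theta(1^{p+q})=K_\lambda(\theta).$$
Proposition \ref{supermartingale} with $\theta=\kappa$ and Kadell's integral show that all $R_\lambda^\kappa$ have the same mean at $X_{M-N}$ and at $X$. These polynomials span the symmetric polynomials, and both vectors are bounded. Hence $X_{M-N}$ is distributed as the increasing rearrangement of $X$. The claim now follows from Proposition \ref{supermartingale} for general $\theta$.
\end{proof}

\begin{example}
For $\lambda=(1^n)$ neither side depends on $\theta$, and the two inequalities combine to Aomoto's formula. For $\theta=1$ we obtain a bound for the means of the Schur polynomials $s_\lambda$. For integers $p,q\ge N$ and $\beta=2\kappa\le2$,
$$\mathbb E\bigl(s_\lambda(X)\bigr)\ \ge\ \frac{s_\lambda(1^N)\,s_\lambda(1^p)}{s_\lambda(1^{p+q})},$$
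and for $\beta\ge2$ the reverse inequality holds.
\end{example}

\section{Bessel functions for arbitrary root systems}

\begin{dunkl}
Let $\Sigma\subset\mathbb R^N$ be a reduced root system, not necessarily crystallographic. Let $\Sigma_+$ be a positive subsystem, $\sigma_\alpha$ the reflections, $W$ the group which they generate, and $k:\Sigma\to[0,\infty)$ a $W$-invariant function. The Dunkl operators are
$$T_\xi f(x)=\partial_\xi f(x)+\sum_{\alpha\in\Sigma_+}k(\alpha)\langle\alpha,\xi\rangle\frac{f(x)-f(\sigma_\alpha x)}{\langle\alpha,x\rangle}.$$
The Dunkl kernel $E_k(\,\cdot\,,y)$ is the unique analytic solution of $T_\xi f=\langle\xi,y\rangle f$ for all $\xi\in\mathbb R^N$ with $f(0)=1$; see \cite{O}. The Bessel function is $J_k(x,y)=|W|^{-1}\sum_{w\in W}E_k(wx,y)$. By a theorem of R\"osler \cite{R1}, for each $x\in\mathbb R^N$ there is a unique compactly supported probability measure $\nu_x^k$ with
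$$J_k(x,y)=\int e^{\langle z,y\rangle}\,d\nu_x^k(z)\qquad(y\in\mathbb R^N).$$
\end{dunkl}

A different comparison between multiplicities $k\le k'$, namely the positivity of the operator which intertwines the two families of Dunkl operators, fails in general by a result of R\"osler and Voit \cite{RV}. Here we compare the measures $\nu_x^k$ for proportional multiplicities.

Let $(Y_s)_{s\ge0}$ be the Markov chain on the finite set $Wx$ which jumps from $z$ to $\sigma_\alpha z$ at rate $k(\alpha)$ for each $\alpha\in\Sigma_+$. We start it in the uniform distribution. As the rates are symmetric, the chain is then stationary.

The next lemma is the Feynman--Kac form of the differential equation for the Dunkl kernel along rays, which goes back to \cite{O, dJ}. Random averages of this kind are known from the theory of occupation laws of Markov chains \cite{DS}. For positive Laplace representations in the trigonometric setting see \cite{MS2}.

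\begin{lemma}\label{FK}
The random vector $Z=\int_0^\infty e^{-s}Y_s\,ds$ has the distribution $\nu_x^k$.
\end{lemma}

\begin{proof}
Fix $y$ and write $f=E_k(\,\cdot\,,y)$. If we choose $\xi$ equal to the point $z$ at which the eigenvalue equation is evaluated, we get
$$\langle z,\nabla f(z)\rangle+\sum_{\alpha\in\Sigma_+}k(\alpha)\bigl(f(z)-f(\sigma_\alpha z)\bigr)=\langle z,y\rangle f(z).$$
By continuity this holds for all $z\in\mathbb R^N$. Let $L$ be the generator of the chain. Then $h(s,z):=f(e^{-s}z)$ satisfies
$$\partial_sh+Lh+e^{-s}\langle z,y\rangle h=0\qquad\text{on }[0,\infty)\times Wx.$$
Therefore
$$h(s,Y_s)\exp\Bigl(\int_0^se^{-u}\langle Y_u,y\rangle\,du\Bigr)\qquad(s\ge0)$$
is a bounded martingale. Its mean at $s=0$ is $J_k(x,y)$. Since $f(0)=1$, it tends to $e^{\langle Z,y\rangle}$ for $s\to\infty$. Thus $Z$ has the Laplace transform $J_k(x,\,\cdot\,)$.
\end{proof}

\begin{theorem}\label{main-bessel}
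Let $k\ge0$, $c\ge1$ and $x\in\mathbb R^N$. Then
$$\int\varphi\,d\nu_x^{ck}\ \le\ \int\varphi\,d\nu_x^{k}$$
for all convex functions $\varphi:\mathbb R^N\to\mathbb R$. In particular, $J_{ck}(x,y)\le J_k(x,y)$ for all $y\in\mathbb R^N$.
\end{theorem}

\begin{proof}
The chain which belongs to $ck$ is $(Y_{cs})_{s\ge0}$. By Lemma \ref{FK}, $\nu_x^{ck}$ is therefore the distribution of
$$Z':=\int_0^\infty c^{-1}e^{-s/c}\,Y_s\,ds.$$
Consider the probability measure
$$\gamma(d\tau)=c^{-1}\delta_0(d\tau)+(1-c^{-1})\,c^{-1}e^{-\tau/c}\,d\tau$$
on $[0,\infty)$. A direct integration gives $\int_{[0,s]}e^{-(s-\tau)}\gamma(d\tau)=c^{-1}e^{-s/c}$, which is the self-decomposability of the exponential distribution. By Fubini's theorem,
$$Z'=\int Z_\tau\,\gamma(d\tau)\qquad\text{with}\qquad Z_\tau:=\int_0^\infty e^{-u}Y_{\tau+u}\,du.$$
The chain is stationary, so each $Z_\tau$ has the distribution $\nu_x^k$. Jensen's inequality now gives
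$$\mathbb E\bigl(\varphi(Z')\bigr)\le\int\mathbb E\bigl(\varphi(Z_\tau)\bigr)\,\gamma(d\tau)=\int\varphi\,d\nu_x^k.\qedhere$$
\end{proof}

For $\Sigma=A_{N-1}$ and $k=d/2$, the function $J_k(x,y)$ is the Harish-Chandra--Itzykson--Zuber integral over the unitary group of $\mathbb F^N$; see \cite{OO, F}. Thus $\nu_x^k$ is the distribution of the diagonal of the matrix $A_{\mathbb F}$ from Section 4, and we obtain:

\begin{corollary}
For all $x\in\mathbb R^N$ and all convex functions $\varphi$ on $\mathbb R^N$,
$$\mathbb E\bigl(\varphi(\operatorname{diag}A_{\mathbb R})\bigr)\ \ge\ \mathbb E\bigl(\varphi(\operatorname{diag}A_{\mathbb C})\bigr)\ \ge\ \mathbb E\bigl(\varphi(\operatorname{diag}A_{\mathbb H})\bigr).$$
\end{corollary}

Finally let $\Sigma=B_N$, with multiplicity $k_1$ on the roots $\pm\epsilon_i$ and $k_2$ on the roots $\pm\epsilon_i\pm\epsilon_j$. In angular coordinates, the density \eqref{jacobi} behaves near the corner $1^N$ like the Dunkl weight with
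$$k(\kappa):=\bigl(\kappa(q-N+1)-\tfrac12,\ \kappa\bigr).$$
These multiplicities are not proportional to each other, but the pointwise inequality persists.

\begin{corollary}
Let $q>N-1$ and $x,y\in\mathbb R^N$. The Bessel function $J_{k(\kappa)}(x,y)$ of type $B_N$ is nonincreasing in $\kappa$ for $\kappa\ge1/(2(q-N+1))$.
\end{corollary}

\begin{proof}
Let $\kappa'=c\kappa$ with $c>1$. As $k(\kappa)\ge0$, Theorem \ref{main-bessel} gives $J_{ck(\kappa)}\le J_{k(\kappa)}$. Moreover, $k(\kappa')=ck(\kappa)+(\frac{c-1}2,0)$. So it remains to show that $J_k(x,y)$ is nonincreasing in $k_1\ge0$ for fixed $k_2>0$. This follows from the expansion
$$J_k(x,y)=\sum_\lambda\frac{C_\lambda\,P_\lambda^{k_2}(x_1^2,\ldots,x_N^2)\,P_\lambda^{k_2}(y_1^2,\ldots,y_N^2)}{\prod_{i=1}^N\bigl(k_1+\frac12+k_2(N-i)\bigr)_{\lambda_i}},$$
in which the constants $C_\lambda>0$ do not depend on $k_1$; see Section 4 of \cite{R2}. By (J1) all numerators are nonnegative, and the denominators are positive and nondecreasing in $k_1$.
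\end{proof}

\end{document}
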